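# Lower bounds for translations between the ultimate and the standard semantics of logic programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the size of translations between the ultimate and the standard semantics of finite propositional normal programs. Our lower bounds need no complexity-theoretic assumptions. Without new atoms, expressing ultimate stable models as stable models can take $2^{n-o(n)}$ clauses for a program with $n$ atoms and $O(n^2)$ clauses. The exponent is optimal, and the program belongs to the tractable class $\mathcal E_k$ of Denecker, Marek and Truszczyński. For one family of programs that receive their input as facts, we obtain a nearly tight trade-off between size and the number of atoms.

With unlimited new atoms, we consider translations that remain correct when Horn clauses for undefined atoms are added. They must preserve either the well-founded model or, one-to-one, the stable models. Programs in $\mathcal E_k$ have such translations of quadratic size. Every bound on the numbers of positive and negative body literals that $\mathcal E_k$ does not cover forces a blow-up from size $s$ to $2^{s^{\Omega(1)}}$. Finally, translating from the standard to the ultimate stable semantics requires superpolynomial size if new atoms are forbidden and input is supplied as facts.

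## 1 INTRODUCTION

A logic program can be given several semantics, depending on how its one-step provability operator is approximated. Fitting's approximation yields the stable models [GL88] and the well-founded model [VRS91]. Denecker, Marek and Truszczyński [DMT02, DMT04] showed that there is a most precise approximation, and used it to define the *ultimate* stable and well-founded models.

They proved that the existence of an ultimate stable model is $\Sigma^P_2$-complete. They also identified a class $\mathcal E_k$ on which this problem is NP-complete and the ultimate well-founded model is computable in polynomial time. It is natural to ask for more. When can a program be rewritten compactly, so that the standard semantics of the result is the ultimate semantics of the original?

Exponential rewritings are known, for instance for programs with aggregates [PDB03]. The $\Sigma^P_2$-hardness result excludes polynomial-time rewritings only conditionally, and it says nothing about tractable classes. Well-known size bounds for related translations, such as eliminating disjunction [EFTW04] or passing to propositional formulas [LR06], are conditional as well. Counting stable models, as in [CT99], gives only linear lower bounds on the number of clauses.

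The closest unconditional results concern other formalisms. The ultimate approximation of a Boolean function is what circuit designers call its hazard-free extension, and Ikenmeyer et al. [IKL+19] bounded its cost by means of monotone circuits. Bessiere et al. [BKNW09] used monotone circuits in a similar way for decompositions of constraints. Section 4 adapts their idea to logic programs. Sections 3 and 5 use direct combinatorial arguments.

We prove four things.

1. Without new atoms, the cost can be essentially that of listing all interpretations, even within $\mathcal E_k$.
2. When input is given as facts, a program with $t+1$ defined atoms may need about $2^{2^t/g}$ clauses if the translation defines $g$ atoms.
3. Suppose that new atoms are unlimited, but translations must work in Horn contexts and be one-to-one on stable models. Then the three conditions on clause bodies that define $\mathcal E_k$ are exactly the maximal bounds on positive and negative literals that admit polynomial translations.
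4. Over the same atoms and with input facts, the ultimate stable semantics can be superpolynomially *less* concise than the standard one, despite its higher complexity.

## 2 PRELIMINARIES

Programs are finite, propositional and normal. The *size* $|P|$ of a program $P$ is the number of occurrences of atoms in it. An atom is *defined* in $P$ if it is the head of a clause. A set $F$ of atoms also stands for the corresponding set of facts. Logarithms are to base 2.

Let $\Gamma_Q(X)$ be the least model of the Gelfond-Lifschitz reduct $Q^X$. The stable models of $Q$ are the fixpoints of $\Gamma_Q$. The well-founded model is obtained by iterating $(I,J)\mapsto(\Gamma_Q(J),\Gamma_Q(I))$ from the least precise pair. It equals $(I,\Gamma_Q(I))$, where $I=\mathit{lfp}(\Gamma_Q^2)$.

Let $P$ be a program over a set $\mathit{At}$, with one-step provability operator $T_P$. For $I\subseteq J\subseteq \mathit{At}$, the ultimate approximation is given by

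$$U^1_P(I,J)=\bigcap_{I\subseteq K\subseteq J}T_P(K),\qquad U^2_P(I,J)=\bigcup_{I\subseteq K\subseteq J}T_P(K).$$

We use the following notions and facts from [DMT02, Sections 3 and 4].

A pair $(I,J)$ is *reliable* if $I\subseteq U^1_P(I,J)$ and $U^2_P(I,J)\subseteq J$. In that case $U^1_P(\cdot,J)$ is a monotone operator on $[\emptyset,J]$, and $U^2_P(I,\cdot)$ is a monotone operator on $[I,\mathit{At}]$. Their least fixpoints are denoted by $J^\downarrow$ and $I^\uparrow$. A reliable pair is *prudent* if $I\subseteq J^\downarrow$.

Iterating $(I,J)\mapsto(J^\downarrow,I^\uparrow)$ from $(\emptyset,\mathit{At})$ produces increasingly precise prudent pairs. Their limit is the *ultimate well-founded model*. A set $M$ is an *ultimate stable model* if $T_P(M)=M$ and $M^\downarrow=M$. Every stable model is an ultimate stable model.

**Lemma 2.1** *A set $M$ is an ultimate stable model of $P$ if and only if $T_P(M)=M$ and $M$ can be listed so that each $a\in M$ belongs to $T_P(K)$ for every $K\subseteq M$ containing the predecessors of $a$. The facts of $P$ may be listed first.*

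Proof: If $M^\downarrow=M$, list the atoms by the stage at which they enter $M^\downarrow$. Conversely, induction along such a list gives $M\subseteq M^\downarrow$. Moving facts to the front only enlarges the sets of predecessors of the other atoms. $\Box$

A program belongs to $\mathcal E_k$ if, for each atom $p$, the clauses with head $p$ satisfy one of these conditions:

1. there are at most $k$ of them;
2. each has at most two body literals;
3. each has at most one positive body literal;
4. each has at most one negative body literal.

## 3 TRANSLATIONS WITH FEW NEW ATOMS

The ultimate stable models of a program form an antichain. They are therefore the stable models of the program with the clauses $a\leftarrow\mathbf{not}(\mathit{At}\setminus M)$, where $M$ is an ultimate stable model and $a\in M$. Here $\mathbf{not}(X)$ abbreviates the negations of all atoms of $X$. Thus $n2^n$ clauses always suffice for $n$ atoms. Our first theorem shows that the exponent cannot be improved.

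**Theorem 3.1** *Say that $Q$ covers $P$ if $Q$ uses only atoms of $P$ and every ultimate stable model of $P$ is a stable model of $Q$.*

*(a) For all large $n$ there is a program with at most $n$ atoms and $O(n^2)$ clauses, each with at most one positive body literal, such that every program covering it has at least $2^{n-O(n\log\log n/\log n)}$ clauses.*

*(b) For every $m\ge2$ there is a program of size $O(m)$, with at most one negative literal in each body, such that every program covering it has at least $2^m$ clauses.*

The second theorem allows new atoms, and asks the translation to preserve the answer to just one query.

**Theorem 3.2** *For every $t\ge1$ there is a program $P$ of size $O(t4^t)$, with $t+1$ defined atoms including an atom $p$, for which the following holds. Call the undefined atoms of $P$ inputs, and let $2\le g\le 2^t$. Let $Q$ define at most $g$ atoms, none of them an input. Suppose that, for every set $F$ of inputs, $Q\cup F$ has a stable model containing $p$ exactly when $P\cup F$ has an ultimate stable model containing $p$.*

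*Then $Q$ has at least $2^{2^t/g-1}$ clauses. Moreover, some such $Q$ has $2^{O(t2^t/g)}$ clauses.*

The constructions use saturation, as in [EG95] and in the hardness proof of [DMT02].

A *block* is a set of atoms together with an antichain of its subsets, called *values*. Each value is either *good* or *bad*, subject to the following condition:

$(*)$ For any two distinct good values $v,v'$ there is a bad value $v''$ with $v\cap v'\subseteq v''\subseteq v\cup v'$.

The atoms of both programs in Theorem 3.1 form $m$ disjoint copies $B_1,\dots,B_m$ of a block and a further nonempty set $N$. A *selection* is a union of one value from each block. It is good if all these values are good.

**Lemma 3.3** *Let $Q$ be a program over these atoms such that $x\cup N$ is a stable model of $Q$ for every good selection $x$. Then each good selection $x$ can be assigned a clause $r_x$ of $Q$, with head in $N$, so that the following holds. If $r_x=r_{x'}$ and $x,x'$ differ on $B_j$, then there is a selection $y$, bad on $B_j$ only, such that every model of $Q$ that agrees with $y$ on the blocks contains the head of $r_x$.*

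Proof: The least model of $Q^{x\cup N}$ is $x\cup N$, so $x$ violates some clause of this reduct. Let $r_x$ be a clause of $Q$ from which it arises. Its head is in $N$, its positive body is included in $x$, and its negated atoms lie outside $x\cup N$. Hence its body mentions only block atoms and is true in $x$.

Suppose that the body is also true in $x'$. Apply $(*)$ to the values of $x$ and $x'$ on $B_j$, and let $y$ be $x$ with the resulting bad value on $B_j$. Then $y$ agrees with $x$ and $x'$ wherever they agree with each other. So the body is true in $y$. $\Box$

**Proof of Theorem 3.1(a).** Let $b=\lfloor\log n\rfloor$ and $m=\lfloor(n-1)/(b+1)\rfloor$. The block is $\{1,\dots,b\}$, and its values are the subsets of size $\lfloor b/2\rfloor$. Following [GS80], we divide the values into classes according to their sum modulo $b$. The good values are those in a largest class $G$, so $|G|\ge 2^b/(b(b+1))$. Replacing an element of $v\setminus v'$ by an element of $v'\setminus v$ changes the sum of $v$ modulo $b$. This gives $(*)$.

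Let $N=\{p,a_1,\dots,a_m\}$. For each $j$, the program $P$ has the clauses:

1. $c\leftarrow\mathbf{not}(B_j\setminus v)$, for each value $v$ of $B_j$ and each $c\in v$;
2. $p\leftarrow a_j,\mathbf{not}(B_j\setminus v)$, for each good value $v$ of $B_j$;
3. $a_j\leftarrow p$ and $a_j\leftarrow\mathbf{not}(N\setminus\{a_j\})$.

It also has the clause $p\leftarrow\mathbf{not}(\{a_1,\dots,a_m\})$. There are $O(n^2)$ clauses. Since the values form an antichain, a selection satisfies $\mathbf{not}(B_j\setminus v)$ exactly when its value on $B_j$ is $v$.

Let $x$ be a good selection. Then $x\cup N$ is a fixpoint of $T_P$. Every $K$ with $x\subseteq K\subseteq x\cup N$ derives $p$: by a clause of type 2 if it contains some $a_j$, and by the last clause otherwise. List $x$ first, then $p$, then the $a_j$. By Lemma 2.1, $x\cup N$ is an ultimate stable model.

If a selection $y$ is bad on $B_j$, then $y\cup\{a_j\}$ is a stable model of $P$, and hence an ultimate one.

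Now let $Q$ cover $P$, and apply Lemma 3.3. If $r_x=r_{x'}$ and $x,x'$ differ on $B_j$, the model $y\cup\{a_j\}$ shows that the head of $r_x$ is $a_j$. So the selections assigned to any one clause agree outside a single block, and there are at most $|G|$ of them. Therefore $Q$ has at least
$$|G|^{m-1}\ge 2^{n-O(n\log\log n/\log n)}$$
clauses. $\Box$

**Proof of Theorem 3.1(b).** The block is $\{c,c',d,d'\}$. A value contains one of $c,c'$ and one of $d,d'$. The good values are $\{c,d\}$ and $\{c',d'\}$, so $(*)$ holds. Let $N=\{p,q,a_1,b_1,\dots,a_m,b_m\}$.

For each $j$ and each good value $v$ of $B_j$, the program has the clauses:

1. $c_j\leftarrow\mathbf{not}(c'_j)$, $c'_j\leftarrow\mathbf{not}(c_j)$, $d_j\leftarrow\mathbf{not}(d'_j)$ and $d'_j\leftarrow\mathbf{not}(d_j)$;
2. $p\leftarrow v,\mathbf{not}(a_j)$ and $a_j\leftarrow v,\mathbf{not}(p)$;
3. $q\leftarrow v,\mathbf{not}(b_j)$ and $b_j\leftarrow v,\mathbf{not}(q)$;
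4. $a_j\leftarrow p,q$ and $b_j\leftarrow p,q$.

It also has the clauses $p\leftarrow a_1,\dots,a_m$ and $q\leftarrow b_1,\dots,b_m$.

If $x$ is good, then $x\cup N$ is a fixpoint, and every set between $x$ and $x\cup N$ derives both $p$ and $q$. By Lemma 2.1, $x\cup N$ is an ultimate stable model.

If $y$ is bad on $B_j$ only, then both
$$y\cup\{q\}\cup\{a_i:i\ne j\}\quad\text{and}\quad y\cup\{p\}\cup\{b_i:i\ne j\}$$
are stable models, since $m\ge2$. They share no atom of $N$. By Lemma 3.3, the $2^m$ good selections are assigned distinct clauses in any covering program. $\Box$

**Proof of Theorem 3.2.** Let $Y=\{y_1,\dots,y_t\}$ and $L=2^t$. For each $K\subseteq Y$ and $1\le i\le L$, we take two inputs $x_{K,i},x'_{K,i}$ and the clause
$$p\leftarrow K,\ \mathbf{not}(Y\setminus K),\ x_{K,i},\ x'_{K,i}.$$
We add the clauses $y_j\leftarrow p$.

An ultimate stable model containing $p$ includes $Y$, and $p$ must precede all of $Y$ in the list of Lemma 2.1. Thus $P\cup F$ has such a model exactly when, for every $K$, the set $F$ includes some pair $\{x_{K,i},x'_{K,i}\}$. We call such sets $F$ *accepted*.

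Let $Q$ have $S$ clauses, and put $w=\lfloor\log S\rfloor+1$. Choose one atom from each pair at random and make it true. A body with at least $w$ negated inputs escapes being falsified with probability at most $2^{-w}<1/S$. We can therefore fix a choice that falsifies all such bodies. Among the assignments to the remaining inputs, there are $L^L$ minimal accepted ones. Each makes $L$ atoms true.

For each of them, take a stable model $F\cup N$ of $Q\cup F$, where $N$ consists of defined atoms and contains $p$. For each atom of $N$, record a clause that first derives it in the reduct. The recorded set $D$ determines $N$, and there are at most $(S+1)^g$ possible sets $D$.

Fix $D$. Consider the assignments $F'$, consistent with our fixed choice, such that $F'\cup N$ is a model of $Q$ and $F'$ satisfies the input literals in $D$. For each of them $F'\cup N$ is a stable model of $Q\cup F'$, so $F'$ is accepted. These assignments are the models of a CNF formula with at most $w$ positive literals per clause. Every minimal accepted assignment that recorded $D$ is thus a minimal model of this formula.

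Such a formula has at most $w^L$ minimal models of size $L$. Indeed, each is reached from $\emptyset$ in $L$ steps, where a step adds one positive literal of the first violated clause. Consequently,
$$(S+1)^g\,w^L\ge L^L.$$
If $w\le L/2$, then $S+1\ge2^{L/g}$. Otherwise $S\ge2^{L/2-1}$. In both cases $S\ge2^{L/g-1}$.

For the upper bound, divide the sets $K$ into $g-1$ groups of nearly equal size. Give each group an atom, defined by one clause for each way of choosing a pair for every member of the group. Let $p$ be derived from the conjunction of these atoms. This takes at most $(g-1)L^{\lceil L/(g-1)\rceil}+1$ clauses. $\Box$

## 4 TRANSLATIONS WITH UNLIMITED NEW ATOMS

Programs with unlimited new atoms can simulate Boolean circuits on their input facts. A lower bound in that setting would be a lower bound for general circuits. We therefore ask translations to remain correct when Horn clauses, and not only facts, are added.

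A *context* for a program $P$ over $\mathit{At}$ is a negation-free program over $\mathit{At}$ that defines no atom defined in $P$. Let $Q$ be any program.

- $Q$ is a *well-founded replacement* for $P$ if, for every context $R$, the well-founded model of $Q\cup R$ restricted to $\mathit{At}$ is the ultimate well-founded model of $P\cup R$.
- $Q$ is a *stable replacement* for $P$ if, for every context $R$, restriction to $\mathit{At}$ is a bijection from the stable models of $Q\cup R$ onto the ultimate stable models of $P\cup R$.

The bijection is the usual faithfulness requirement [Jan06], and our lower bound for stable replacements uses it.

**Theorem 4.1** *For fixed $k$, every $P\in\mathcal E_k$ has a program of size $O(|P|^2)$ that is both a well-founded and a stable replacement for it. If every atom satisfies condition 1 or 2, no new atoms are needed.*

Together with Theorem 3.1, this separates the four conditions. The first two allow polynomial translations over the same atoms, and each of the other two does not.

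The *shape* of a clause is the pair $(a,b)$ of the numbers of its positive and negative body literals. Let $\Sigma$ be a set of shapes that is closed under decreasing either coordinate. A *$\Sigma$-program* is a program whose clauses have shapes in $\Sigma$. We call $\Sigma$ *simple* if it is included in one of the sets
$$\{(a,b):a+b\le2\},\qquad\{(a,b):a\le1\},\qquad\{(a,b):b\le1\}.$$
If $\Sigma$ is simple, all $\Sigma$-programs belong to $\mathcal E_k$.

A *parity program* is a union of groups of clauses. The clauses in a group share their head, and their bodies list the assignments that violate one linear equation modulo 2 in at most four atoms. For these programs $p\in U^1_P(I,J)$ says that a linear system has no solution, so $U_P$ is computable in polynomial time. As for $\mathcal E_k$, it follows that the ultimate well-founded model is computable in polynomial time and that the existence of an ultimate stable model is in NP.

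**Theorem 4.2** *There is $\varepsilon>0$ such that there are arbitrarily large parity programs $P$ for which every well-founded replacement and every stable replacement has size at least $2^{|P|^\varepsilon}$. The same holds for $\Sigma$-programs whenever $\Sigma$ is not simple.*

**Corollary 4.3** *The $\Sigma$-programs have polynomial-size replacements, of either kind, if and only if $\Sigma$ is simple.*

**Proof of Theorem 4.1.** We discard clauses with inconsistent bodies and treat each head $p$ separately.

Under condition 1 or 2, we replace the bodies for $p$ by all prime implicants of their disjunction. Under condition 1 there are at most $3^k$ of these [CM78]. Under condition 2 each has at most two literals, since prime implicants are generated by consensus. We call a set of literals *sufficient* for $p$ if it includes one of them.

Under condition 3 or 4, we encode unit propagation. We take a new atom $l^p$ for each literal $l$, and write $\bar l$ for the complement of $l$. The clauses for $p$ are replaced by
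$$l^p\leftarrow l,\qquad \bar l^{\,p}\leftarrow (B\setminus\{l\})^p\quad(l\in B),\qquad p\leftarrow B^p,$$
where $B$ ranges over the bodies for $p$, and $B^p=\{l^p:l\in B\}$. For a set $L$ of literals, let $\mathit{cl}(L)$ be its least superset that contains $\bar l$ whenever it includes $B\setminus\{l\}$ for a body $B\ni l$. We call $L$ *sufficient* for $p$ if $\mathit{cl}(L)$ includes a body.

The resulting program $Q$ has size $O(|P|^2)$. Fix a context $R$. For an atom defined in $R$, a set of literals is sufficient if it includes one of the bodies for that atom. Put
$$L(Y,X)=Y\cup\{\mathbf{not}(a):a\in \mathit{At}\setminus X\},$$
and let $H(Y,X)$ be the set of atoms for which $L(Y,X)$ is sufficient. We claim that
$$U_{P\cup R}(I,J)=(H(I,J),H(J,I))\quad\text{for } I\subseteq J. \tag{1}$$

The set $L(I,J)$ consists of the literals that are true throughout $[I,J]$. A consistent set of literals is included in $L(J,I)$ exactly when it is true in some member of $[I,J]$. This gives (1) for atoms treated by prime implicants and for atoms defined in $R$.

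Let $p$ be treated by unit propagation. Suppose that $L$ contains at least one literal on every atom and includes no body for $p$. Then $\mathit{cl}(L)=L$, because $B\setminus\{l\}\subseteq L$ implies $l\notin L$, and hence $\bar l\in L$. So a set containing a literal on every atom is sufficient exactly when it includes a body. Applied to $L(J,I)$, this proves the second component of (1). Applied to $L(K,K)\supseteq L(I,J)$, it shows that $p\in H(I,J)$ implies $p\in T_P(K)$ for all $K\in[I,J]$.

Conversely, suppose that $\mathit{cl}(L(I,J))$ includes no body. Then it is consistent, since adding $\bar l$ when $l$ is present would exhibit a body. Every body that it does not contradict has at least two undecided literals. Make all undecided atoms true under condition 3, and false under condition 4. The result is a set $K\in[I,J]$ that falsifies every body for $p$. This proves (1).

Let $C(X)=\mathit{lfp}(H(\cdot,X))$, an antimonotone operator. New atoms never occur negated. Hence $\Gamma_{Q\cup R}(X)$ depends only on $X\cap \mathit{At}$, and its restriction to $\mathit{At}$ is $C(X\cap \mathit{At})$.

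By (1), $J^\downarrow=C(J)$ for every reliable pair $(I,J)$. If the pair is prudent, then $I\subseteq C(J)\subseteq C(I)$. The least fixpoint of $H(\cdot,I)$ then lies in $[I,\mathit{At}]$, so $I^\uparrow=C(I)$. It follows that the two well-founded constructions agree on $\mathit{At}$ at every step.

Finally, the stable models of $Q\cup R$ correspond one-to-one to the fixpoints of $C$. If $C(M)=M$, then $T_{P\cup R}(M)=H(M,M)=M$, so $(M,M)$ is reliable and $M^\downarrow=M$. Conversely, an ultimate stable model satisfies $C(M)=M^\downarrow=M$. $\Box$

**Proof of Theorem 4.2.** Let $Z$ contain an atom $z_e$ for each equation $e$ of the form $w_i\oplus w_j\oplus w_l=b$ over $w_1,\dots,w_n$. Call $F\subseteq Z$ *unsolvable* if its equations have no common solution. Göös, Kamath, Robere and Sokolov [GKRS19] proved that monotone circuits deciding whether $F$ is unsolvable have size $2^{n^{\Omega(1)}}$.

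Let $\psi$ be the CNF formula expressing $w_0=1$ and, for every equation $e$,
$$w_i\oplus w_j\oplus w_l\oplus z_e=b\oplus1.$$
It has size $O(n^3)$, and it has two properties:

- a set $F\subseteq Z$ is unsolvable exactly when no model of $\psi$ includes it;
- no subset of $Z$ is a model of $\psi$.

For each clause of $\psi$, let $P$ have a clause with head $p$ whose body is the negation of that clause. This is a parity program.

If $\Sigma$ is not simple, it contains $(2,0)$, $(0,2)$ and a shape with three literals. In that case we first modify $\psi$. We split its clauses, using new variables, into clauses of length at most three. For each variable $v$ we then add a variable $v'$ and the clauses $v\vee v'$ and $\neg v\vee\neg v'$. Every literal can now be written with either sign, so $P$ can be made a $\Sigma$-program. The size bound and both properties are preserved.

Let $V$ be the set of variables of $\psi$, and let $\mathit{At}=V\cup\{p\}$. We use the contexts
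$$R_F=F\cup\{v\leftarrow p:v\in V\},\qquad F\subseteq Z.$$
For the program $P\cup R_F$, the first property gives $\mathit{At}^\downarrow=\mathit{At}$ if $F$ is unsolvable, and $\mathit{At}^\downarrow=F$ otherwise. The second gives $\emptyset^\uparrow=F^\uparrow=\mathit{At}$. So the ultimate well-founded model is $(\mathit{At},\mathit{At})$ if $F$ is unsolvable, and $(F,\mathit{At})$ otherwise. Also, $\mathit{At}$ is an ultimate stable model exactly when $F$ is unsolvable.

Let $Q$ be a replacement. Put $s=|Q\cup R_Z|$ and $\Gamma_F=\Gamma_{Q\cup R_F}$. Unrolling $s$ rounds of the least-model computation gives a monotone circuit of size $O(s^2)$ that computes $\Gamma_F(X)$ from $F$ and the complement of $X$.

Suppose that $Q$ is a stable replacement. Let $N$ be the unique stable model of $Q\cup R_Z$ that includes $\mathit{At}$. If $F$ is unsolvable, then $Q\cup R_F$ has a stable model including $\mathit{At}$. This model remains stable when the facts $Z$ are added, so it is $N$. Conversely, if $N\subseteq\Gamma_F(N)$, then $N$ is a stable model of $Q\cup R_F$, because $\Gamma_F(N)\subseteq\Gamma_Z(N)=N$. In that case $F$ is unsolvable. Thus $F$ is unsolvable exactly when $N\subseteq\Gamma_F(N)$. Since $N$ is fixed, a monotone circuit of size $O(s^2)$ decides this.

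Suppose that $Q$ is a well-founded replacement, and let $I=\mathit{lfp}(\Gamma_F^2)$. No atom of $\mathit{At}$ is false in the well-founded model. Hence $Z\subseteq\Gamma_F(I)\subseteq\Gamma_F(X)$ for all $X\subseteq I$, and for these $X$ we have $\Gamma_F(X)=\Gamma_Z(X)$. So $I$ is reached from $\emptyset$ by $s$ applications of $\Gamma_F\circ\Gamma_Z$.

The dual of the circuit for $\Gamma_Z$ is a monotone circuit that computes the complement of $\Gamma_Z(X)$ from $X$. Composing these circuits gives a monotone circuit of size $O(s^3)$ that decides from $F$ whether $p\in I$, that is, whether $F$ is unsolvable.

In both cases $s\ge2^{n^{\Omega(1)}}$. Since $|P|$ and $|R_Z|$ are $O(n^3)$, the theorem follows. $\Box$

## 5 FROM THE STANDARD TO THE ULTIMATE SEMANTICS

With new atoms, the converse translation is easy. Replace each literal $\mathbf{not}(a)$ by a new atom $a'$, and add the clause $a'\leftarrow\mathbf{not}(a)$. The ultimate and Fitting approximations of the resulting program coincide. Without new atoms the situation is different.

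**Theorem 5.1** *There are programs $P$ of arbitrarily large size $s$, each with a set of undefined input atoms, for which the following holds. Let $Q$ use only atoms of $P$. Suppose that, for every set $F$ of inputs, the ultimate stable models of $Q\cup F$ are the stable models of $P\cup F$. Then $Q$ has $s^{\Omega(\log s/(\log\log s)^2)}$ clauses.*

The reason is that a reduct sees the whole candidate model, whereas the one-step operator sees only its argument. Most values of that operator must therefore be shared by many candidates.

We need a consequence of the satisfiability coding lemma [PPZ99]. A CNF formula in $\ell$ variables, with at most $w$ literals per clause, has at most $2^{\ell-\ell/w}$ isolated models. A model is *isolated* if changing any one variable falsifies the formula.

Proof: Let $\ell$ be large, and put
$$r=2\ell,\qquad q=64r^2,\qquad N=q^r,\qquad w=\lfloor\ell/\log(8r)\rfloor .$$
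Let $m$ be the least power of two with $m\ge N$.

*The program.* The defined atoms form $r$ groups of $q$ atoms, indexed by pairs $(i,b)$ with $1\le i\le\ell$ and $b\in\{0,1\}$. A *candidate* $M$ contains one atom $M(i,b)$ from each group. There are $N$ candidates.

For each $M$ and $i$ we take separate inputs: $\log m$ address atoms and $m$ data atoms. A set $F$ of inputs determines a bit $u_{M,i}$, the truth value of the addressed data atom. The condition $u_{M,i}=c$ is a disjunction of $m$ conjunctions, so a clause containing it abbreviates $m$ ordinary clauses. The clauses for $M$ are
$$M(1,c)\leftarrow u_{M,1}=c,\qquad M(i,b\oplus c)\leftarrow M(i-1,b),\ u_{M,i}=c,\qquad a\leftarrow M(\ell,1),$$
for $b,c\in\{0,1\}$, $1<i\le\ell$ and $a\in M$. To each of these bodies we add the negations of all defined atoms outside $M$.

Only clauses for $M$ survive in the reduct by $F\cup M$. Hence $F\cup M$ is a stable model of $P\cup F$ exactly when the vector $u_M=(u_{M,1},\dots,u_{M,\ell})$ has odd parity.

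We have $m\le s\le m^3$ and $\log m=\Theta(\ell\log\ell)$. It therefore suffices to show that $Q$ has at least $m^{w/2-1}$ clauses. Suppose that it has fewer.

*Shortening the clauses.* We apply a standard random restriction. Choose all addresses, and the values of all unaddressed data atoms, uniformly at random. The bits $u_{M,i}$ remain free.

Fix a clause of $Q$ and a candidate $M$, and put $W=\ell+w\log m$. If the body mentions more than $W$ data atoms of $M$, it escapes being falsified with probability at most $m^{-w}$. Otherwise, the probability that at least $w$ of these atoms are addressed is at most $(\ell W/m)^w\le m^{-w/2}$. By the union bound, we can fix a restriction under which every body that is not falsified mentions fewer than $w$ bits of each $u_M$.

Now choose the free bits uniformly at random. This determines $F$. Write $T=T_{Q\cup F}$.

*Conditions specific to one candidate.* Call $M$ *locally supported* if $T(F\cup M)=F\cup M$ and $a\in T(F\cup(M\setminus\{a\}))$ for every $a\in M$. By Lemma 2.1, $M$ is locally supported whenever $u_M$ is odd.

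Fix all bits other than $u_M$. Whether a given clause of $Q$ is violated by $F\cup M$ depends on at most $w<\ell$ bits of $u_M$, counting its head. A violation for some value of $u_M$ would thus also occur for an odd value. So $T(F\cup M)\subseteq F\cup M$ always holds.

What remains are the $2r$ conditions $a\in T(F\cup K)$, where $a\in M$ and $K$ is $M$ or $M\setminus\{a\}$. The values of $u_M$ for which one such condition fails are the models of a CNF formula with at most $w$ literals per clause. They are all even, and hence isolated. So the condition fails with probability at most $2^{-\ell/w}\le1/(8r)$. It follows that
$$\Pr[\,u_M\text{ is even and }M\text{ is locally supported}\,]\ge\tfrac14. \tag{2}$$

*Conditions shared by many candidates.* Let $\Lambda$ be the table that records whether $a\in T(F\cup K)$, for all pairs $(a,K)$ such that $K\cup\{a\}$ is a proper subset of a candidate. There are $(q+1)^r-q^r\le2rq^{r-1}$ such subsets, and each arises from at most $2r$ pairs. So $\Lambda$ has at most $4r^2q^{r-1}=N/16$ entries.

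Say that $\Lambda$ *admits* $M$ if $M$ can be listed so that the following holds for each $a\in M$: the entry $(a,K)$ is true whenever $K\subseteq M$ contains the predecessors of $a$ and $K\cup\{a\}\ne M$. This depends only on $\Lambda$ and $M$. By Lemma 2.1, $F\cup M$ is an ultimate stable model exactly when $M$ is locally supported and admitted.

By (2), the expected number of candidates that are not admitted is at least $N/4$. So, with probability at least $1/8$, at least $N/8$ candidates are not admitted.

On the other hand, $u_M$ is even for every candidate that is not admitted, and these parities are independent. Any fixed table that fails to admit at least $N/8$ candidates therefore occurs with probability at most $2^{-N/8}$. Summing over all tables gives
$$\tfrac18\le2^{N/16}\cdot2^{-N/8},$$
which is false for large $\ell$. $\Box$

## 6 CONCLUSIONS AND DISCUSSION

The tractability of $\mathcal E_k$ can be strengthened to a quadratic translation into the standard semantics, and our bounds limit further strengthening. Under conditions 3 and 4, new atoms cannot be avoided without exponential growth. No further set of clause shapes admits polynomial replacements. Parity programs show that tractability alone does not guarantee polynomial replacements.

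Theorems 3.1 and 5.1 also show that, over the same atoms and with input given as facts, neither stable semantics polynomially simulates the other. The two gaps that we proved are unequal: one is exponential and essentially optimal, while the other is quasi-polynomial. We do not know whether the bound in Theorem 5.1 can be made exponential, or whether it holds without input atoms.
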